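# On Correcting a Mismeasured Front-Door Mediator via Verma Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anchor variable makes the front-door model testable through a Verma constraint, provided the mediator is measured without error. We ask whether the same constraint can correct the error when it is present. It can: one proxy of the mediator, with an unknown error distribution that may differ across treatment arms, is enough to identify causal effects. Existing results for hidden mediators need two proxies or a known error distribution. We give a nonparametric criterion on the observed distribution that is sufficient for identification, and necessary under a positivity condition. For finite state spaces we determine exactly how many anchor and outcome levels generic identification requires. When the anchor is also an instrument, the result extends the effect among compliers to the whole population without effect homogeneity. For a binary mediator this yields a closed-form correction of the Wald ratio.

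## 1 Introduction

The front-door formula [Pearl, 1995] identifies the effect of a treatment that is confounded with the outcome, by way of a mediator that carries the whole effect. Bhattacharya and Nabi [2022] showed that its assumptions become testable when an *anchor* is available, meaning a pre-treatment variable related to the treatment but with no direct effect on the outcome. The testable implication is a Verma constraint [Robins, 1986, Verma and Pearl, 1990]: anchor and outcome are independent once the data are reweighted by a ratio of mediator densities. These *dual weights* are then reused to estimate the effect.

Mediators, however, are often biological or behavioral states that are recorded with error. A noisy record does not carry the whole effect. The estimate is then biased, and the test can reject a front-door model that is correct for the true mediator.

We run the argument in the opposite direction. Instead of estimating the weights in order to test the constraint, we assume the constraint and solve it for the weights. Our contributions are as follows. (i) We give a criterion for identification from an anchor and a single proxy, for general state spaces, and show that it cannot be improved (Theorem 1). (ii) For finite state spaces we find the exact thresholds for generic identification, under both differential and nondifferential error (Theorem 2). (iii) We derive a doubly robust representation of the effect, and show that the part of the constraint not used for the correction still provides a test (Proposition 1). (iv) When the anchor is an instrumental variable (IV), we obtain the average causal effect with no assumption linking the outcomes of compliers to those of other units (Corollaries 1.1 and 1.2).

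**Related work:** Kuroki and Pearl [2014] restore causal effects using a known error distribution or two proxies. The closest work is the hidden front-door criterion of Ghassami et al. [2025], which uses two proxies of the mediator. Ghassami et al. [2023] give bounds when the proxies are too poor for point identification. Guo et al. [2026] use proxies to handle confounding of an observed mediator, and Ou and Nabi [2026] study the bias caused by discretization. Guo et al. [2023] use the Verma constraint for testing and efficiency when the mediator is observed. We know of no earlier use of it to identify an effect with a hidden mediator.

Hu [2008] and Hu and Schennach [2008] need only one measurement of a regressor, but their instrument must be independent of the outcome given that regressor. Here neither the treatment nor the anchor is independent of the outcome given the mediator. Results for misclassified endogenous regressors rely on additive outcome models [DiTraglia and García-Jimeno, 2019, Kasahara and Shimotsu, 2022].

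We borrow bridge functions and their doubly robust pairing from proximal inference [Miao et al., 2018, Kallus et al., 2021, Cui et al., 2024]. Park et al. [2024] let the outcome stand in for a second proxy in a different problem, that of hidden confounding. That a linear functional can be identified when the underlying function is not is familiar from Severini and Tripathi [2012].

## 2 Problem Setup & Motivation

Let $Z$ be an anchor, $A$ a treatment, $M$ a mediator, $Y$ an outcome, and $U$ a hidden common cause of $A$ and $Y$. The graph is

$$Z\to A\to M\to Y,\qquad A\leftarrow U\to Y,\qquad M\to W,$$

possibly with the edge $Z\to M$. We observe $(Z,A,W,Y)$, where $W$ is a proxy for $M$. In the heart disease application of Bhattacharya and Nabi [2022], $M$ would be true hypertension status and $W$ the status recorded at a clinic visit.

A small example shows what is at stake. Let $Z$ be a fair coin. Half of the units are compliers ($A=Z$), a quarter always take the treatment, and a quarter never do. Let $M$ be binary, with $p(M=1\mid A=1)=3/4$ and $p(M=1\mid A=0)=1/4$. Let $Y=\beta M$ plus independent noise, where $\beta=1$ for compliers and $\beta=3$ for everyone else. Finally, let $W$ be $M$ flipped with probability $1/4$.

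The average causal effect (ACE) is $1$. The Wald ratio gives the complier effect $1/2$. The front-door formula with $W$ in place of $M$ gives $1/5$. The Verma constraint with $W$ in place of $M$ fails, since $\sum_a p(a\mid z)\,\mathbb E[Y\mid z,a,W=1]$ differs by $1/5$ between the two values of $z$. Thus both standard estimates are wrong, and the pre-test rejects. We will recover the value $1$ from the observed distribution without knowing the error rate.

## 3 Causal Graphical Models

Throughout, $Z$ has $L\ge1$ levels and $A$ has $d\ge2$ levels. The variables $M$, $W$ and $Y\in\mathbb R$ have densities with respect to fixed measures, so integrals include sums.

Let $X$ denote the observed parents of the mediator. Thus $X=A$ when the anchor is an instrument, and $X=(Z,A)$ when $Z\to M$ is allowed. We call the values $x=x(z,a)$ of $X$ *cells*, and write $|X|$ for their number. The error distribution may differ from cell to cell.

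As usual [Balke and Pearl, 1997], we may take the hidden confounder to be the *compliance type* $\alpha$, the function that maps anchor levels to treatment levels. A *model* consists of distributions $p(z)$, $p(\alpha)$, $p(y\mid\alpha,m)$, $f_x(m)$ and $\kappa_x(w\mid m)$. It has joint density

$$p(z,a,m,w,y)=p(z)\,Q(a,y\mid z,m)\,f_x(m)\,\kappa_x(w\mid m),\tag{1}$$

$$Q(a,y\mid z,m)=\sum_{\alpha:\,\alpha(z)=a}p(\alpha)\,p(y\mid\alpha,m).$$

Integrating $Q$ over $y$ gives $\pi(a\mid z)=p(a\mid z)$. The Verma constraint states that

$$q(y\mid m)=\sum_a Q(a,y\mid z,m)$$

does not depend on $z$. This kernel equals $p(y\mid\mathrm{do}(m))$.

Fix a cell $x_0$. Our target is

$$\psi=\psi(x_0)=\int \mathbb E[Y\mid \mathrm{do}(m)]\,f_{x_0}(m)\,dm .$$

If $X=A$, this is the counterfactual mean $\mathbb E[Y\mid\mathrm{do}(a_0)]$. If $X=(Z,A)$, it is the counterfactual mean within an anchor stratum, and $\mathbb E[Y\mid \mathrm{do}(a)]=\sum_z p(z)\psi(z,a)$.

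The dual weight [Bhattacharya et al., 2022], taken relative to $x_0$, is $\omega(x,m)=f_{x_0}(m)/f_x(m)$. Call a square-integrable $g(Z,Y)$ *centered* if $\sum_z p(z)g(z,y)=0$ for all $y$. The first lemma restates the dual test and the dual estimator as moment identities.

**Lemma 1.** *If $f_x>0$ for all $x$, and $\omega$ and $Y$ are square-integrable, then $\mathbb E[\omega\mid X]=1$, $\mathbb E[\omega Y]=\psi$, and $\mathbb E[\omega g]=0$ for every centered $g$.*

The second lemma turns perturbations that respect the Verma constraint into perturbations of the hidden-variable model. It is an explicit case of a known fact [Abramsky and Brandenburger, 2011, Evans, 2018].

**Lemma 2.** *Let $D(a,y\mid z)$ satisfy $\int D(a,y\mid z)\,dy=0$, and suppose $D(y)=\sum_aD(a,y\mid z)$ does not depend on $z$. Put*

$$\widetilde D(\alpha,y)=\sum_z D(\alpha(z),y\mid z)\prod_{z'\ne z}\pi(\alpha(z')\mid z')-(L-1)\,D(y)\prod_z\pi(\alpha(z)\mid z).$$

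*Then $\int\widetilde D(\alpha,y)\,dy=0$ and $\sum_{\alpha:\alpha(z)=a}\widetilde D(\alpha,y)=D(a,y\mid z)$.*

## 4 Identifiability From One Proxy

We make three assumptions.

- **(A1)** The data arise from a model (1).
- **(A2)** $p(z,a)>0$, $f_x(m)>0$, and $\mathbb E[Y^2]<\infty$.
- **(A3)** There is a square-integrable $h(X,W)$ with $h(x_0,\cdot)=1$ and $\mathbb E[h(X,W)\mid X,M]=\omega(X,M)$.

Assumption (A1) contains the front-door conditions for the true mediator. It also requires $W$ to be independent of $Y$ given $(Z,A,M)$.

Assumption (A3) says that the proxy is informative enough for *some* function of it to be unbiased for the dual weight. The analyst need not know this function. If $M$ is finite, (A3) holds whenever the densities $\kappa_x(\cdot\mid m)$ are linearly independent in each cell. It also holds for Gaussian error on a mediator that is Gaussian with a common variance across cells, since $\omega$ and $h$ are then exponential functions. It usually fails when $W$ is a deterministic coarsening of $M$.

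For centered $g$, define

$$R(g)^2=\mathbb E\Big[\mathbb I(X\ne x_0)\big\{\mathbb E[Y-g\mid X,W]-\mathbb E[Y-g\mid X]\big\}^2\Big],\qquad R_*=\inf_gR(g).$$

So $R(g)$ measures how well the proxy predicts the transformed outcome $Y-g(Z,Y)$ within the cells other than $x_0$. It depends only on the observed distribution.

Call a model *interior* if, for some constant $K$ and all arguments,

$$K^{-1}\le \frac{\kappa_x(w\mid m)}{p(w\mid x)}\le K\qquad\text{and}\qquad p(\alpha)\,p(y\mid\alpha,m)\ge \frac{p(y)}K .$$

On finite state spaces, every model with strictly positive parameters is interior.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) For every centered $g$,*

$$\big|\psi-\mathbb E[Y-g(Z,Y)]\big|\le \|h-1\|_2\,R(g).$$

*Hence, if $R_*=0$, then $\psi$ is identified as $\lim_j\mathbb E[Y-g_j(Z,Y)]$ for any centered $g_j$ with $R(g_j)\to0$.*

*(b) If $R_*>0$ and the model is interior, then $\psi$ is not identified. Every value in an interval around $\psi$ is attained by a model that satisfies (A1)–(A3) and has the same observed distribution.*

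The idea behind (a) is short; all proofs are in Appendix A. By the Verma constraint, subtracting a centered $g$ from $Y$ does not change the dual-weighted mean. We choose $g$ so that the proxy no longer predicts $Y-g$. The weights then have nothing to act on and can be dropped. Neither the error distribution nor the distribution of the mediator has to be recovered. Part (b) shows that when no such choice exists, even approximately, no other method can succeed.

Part (a) uses only Lemma 1 and the independence of the proxy. It therefore also applies to the graphs of Bhattacharya and Nabi [2022] in which the anchor is confounded with the treatment or the mediator. Baseline covariates are handled by conditioning on them throughout.

We next count how much information the constraint supplies. Suppose $M$ has $k\ge2$ levels, $Y$ has $\ell\ge2$ levels, and $W$ has at least $k$ levels. At each mediator level the Verma constraint consists of

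$$N=(L-1)(\ell-1)$$

equations. Consider the models satisfying (A2) in which each matrix $\kappa_x$ has linearly independent rows. We say that $\psi$ is *generically identified* in a class of such models if it is identified within the class at Lebesgue-almost every parameter value.

**Theorem 2.**

*(a) If the matrices $\kappa_x$ may differ across cells, then $\psi$ is generically identified if and only if $N\ge(|X|-1)(k-1)$.*

*(b) If they equal a common unknown matrix $\kappa$, then $\psi$ is generically identified if and only if either $N\ge k$, or $N=k-1$ and $|X|=2$.*

Part (b) goes beyond Theorem 1. A common error matrix ties the cells together through nonlinear equations, and the threshold then no longer grows with the number of cells. With no anchor we have $N=0$, so one proxy alone is not enough. For a binary anchor, treatment and mediator, the number of outcome levels required is:

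| | Common error | Error varies by cell |
|---|---|---|
| Anchor is an instrument | 2 | 2 |
| $Z\to M$ allowed | 3 | 4 |

## 5 Testing and Effect Estimation

Theorem 1 transforms the outcome. One can instead solve for the weights. Call a square-integrable $\bar h(X,W)$ *normalized* if $\bar h(x_0,\cdot)=1$ and $\mathbb E[\bar h\mid X]=1$. The *dual equation* asks for a normalized $\bar h$ with

$$\mathbb E[\bar h(X,W)\,g(Z,Y)]=0\quad\text{for all centered }g.\tag{2}$$

In words, reweighting by $\bar h$, which may take negative values, must make the anchor and the outcome independent.

**Proposition 1.** *Statements (i)–(iii) hold under (A1)–(A3).*

*(i) The function $h$ solves (2).*

*(ii) If $R_*=0$, every solution $\bar h$ of (2) satisfies $\mathbb E[\bar hY]=\psi$.*

*(iii) If $g$ is centered and $R(g)=0$, then for every normalized $\bar h$ and every centered $\bar g$,*

$$\mathbb E[\bar h\,(Y-\bar g)]-\psi=\mathbb E[(\bar h-h)(g-\bar g)].$$

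*(iv) Suppose the state spaces are finite and $N>(|X|-1)(k-1)$. If an edge $A\to Y$ is added to the graph, then (2) has no solution at almost every parameter value.*

By (iii), the moment $\mathbb E[\bar h(Y-\bar g)]$ is doubly robust: it equals $\psi$ if either the weight or the outcome transformation is correct. By (i) and (iv), solvability of (2) replaces the dual test. Measurement error alone does not violate it, while a generic direct effect does, as long as the constraint has equations to spare.

## 6 Intersection With IV Models

Now let $X=A$, with $Z$ and $A$ binary. An instrument reveals the outcome distributions of compliers [Imbens and Angrist, 1994, Imbens and Rubin, 1997]. Passing from there to the ACE normally takes a homogeneity assumption [Wang and Tchetgen Tchetgen, 2018]. A noisy mediator can take its place. Put

$$\Delta(y\mid m)=p(\text{complier})\,p(y\mid\text{complier},m)-p(\text{defier})\,p(y\mid\text{defier},m).$$

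**Corollary 1.1.** *Assume (A1)–(A3) for both values of $x_0$. Suppose that $v=0$ is the only integrable function with $\int\Delta(y\mid m)v(m)\,dm=0$ for almost all $y$. Then $R_*=0$ for both values of $x_0$, and the ACE is identified.*

For example, suppose there are compliers but no defiers, and the outcome of a complier is an injective function of $M$ plus independent Gaussian noise. The condition then holds by deconvolution. The outcomes of always-takers and never-takers may depend on $M$ in any way. So a binary instrument can suffice for a continuous hidden mediator.

For a binary mediator the effect has a closed form. Let $S=Z/p(Z=1)-(1-Z)/p(Z=0)$, so that $\mathbb E[SY]$ is the intention-to-treat effect.

**Corollary 1.2.** *Assume (A1) and (A2), with $M$ binary and $W$ real and square-integrable. If $\operatorname{Cov}(SY,W\mid A=a)\ne0$ for $a=0,1$, then*

$$\mathrm{ACE}=\mathbb E[SY]\times\left\{\frac{\operatorname{Cov}(Y,W\mid A=1)}{\operatorname{Cov}(SY,W\mid A=1)}-\frac{\operatorname{Cov}(Y,W\mid A=0)}{\operatorname{Cov}(SY,W\mid A=0)}\right\}.$$

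The relevance condition here is testable, and (A3) follows from it. Measurement error attenuates the numerator and denominator of each ratio by the same factor, which cancels. If the effect of $M$ on $Y$ is the same for all compliance types, the term in braces is $1/\{\pi(1\mid1)-\pi(1\mid0)\}$ and we recover the Wald ratio. In the example of Section 2, $\mathbb E[SY]=1/4$ and the two ratios are $2$ and $-2$. The formula returns the true value $1$.

## 7 Conclusion

The Verma constraint of the anchored front-door model can replace a second measurement of the mediator, and we have characterized when it does so. The results concern identification. With a continuous mediator the equations of Sections 4 and 5 are in general ill-posed, and we have not studied estimation rates or the finite-sample behavior of a test based on (2). It would also be useful to know which other Verma constraints can correct error in the variable that is fixed to reveal them.

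## Appendix A: Proofs

### Lemma 1

We have $\mathbb E[\omega\mid X=x]=\int f_{x_0}=1$. Multiply (1) by $\omega$, integrate over $w$, and sum over $a$. The result is $p(z)f_{x_0}(m)q(y\mid m)$. Under this density $Y$ has mean $\psi$, and $Z$ has distribution $p(z)$ and is independent of $Y$. Hence centered functions have mean zero under it. ∎

### Lemma 2

Each term of $\widetilde D$ integrates to zero in $y$. Now sum over the $\alpha$ with $\alpha(z)=a$. In the first sum defining $\widetilde D$, the term indexed by $z$ contributes $D(a,y\mid z)$. Each of the other $L-1$ terms contributes $D(y)\pi(a\mid z)$. The last part of $\widetilde D$ cancels these. ∎

### Theorem 1

Let $\mathcal H$ be the closed space of square-integrable $u(X,W)$ with $u(x_0,\cdot)=0$ and $\mathbb E[u\mid X]=0$. The orthogonal projection onto $\mathcal H$ is

$$\Pi r=\mathbb I(X\ne x_0)\{\mathbb E[r\mid X,W]-\mathbb E[r\mid X]\},$$

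so $R(g)=\|\Pi(Y-g)\|_2$. Let $u_*$ be the component of $\Pi Y$ orthogonal to the closure of $\{\Pi g: g\text{ centered}\}$. Then

$$u_*\in\mathcal H,\qquad \mathbb E[u_*g]=0\ \text{ for all centered }g,\qquad \mathbb E[u_*Y]=R_*^2.\tag{3}$$

By (1), $W$ is independent of $(Z,A,Y)$ given $(X,M)$. Therefore, for square-integrable $u(X,W)$ and $r(Z,A,Y)$,

$$\mathbb E[ur]=\mathbb E[\bar u\,r],\qquad\text{where }\bar u=\mathbb E[u\mid X,M].\tag{4}$$

**(a)** By (A3), (4) and Lemma 1,

$$h-1\in\mathcal H,\qquad \mathbb E[hY]=\psi,\qquad \mathbb E[hg]=0\ \text{ for all centered }g.\tag{5}$$

Thus $\psi-\mathbb E[Y-g]=\mathbb E[(h-1)(Y-g)]=\mathbb E[(h-1)\,\Pi(Y-g)]$. The bound follows from Cauchy–Schwarz. It holds in every model that satisfies (A1)–(A3) and has the given observed distribution. So if $R_*=0$, all these models share the stated limit.

**(b)** Write $u=u_*$, and put $v_x(m)=f_x(m)\,\bar u(x,m)$. Then $\int v_x=0$ and $v_{x_0}=0$. The function $\bar u$ is bounded, because $|\bar u(x,m)|\le K\,\mathbb E[\,|u|\mid X=x]$. Define

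$$D(a,y\mid z)=\int Q(a,y\mid z,m)\,v_x(m)\,dm .$$

Then $\int D\,dy=\pi(a\mid z)\int v_x=0$. Moreover, $\sum_aD(a,y\mid z)$ is the density of the signed measure $B\mapsto\mathbb E[u\,\mathbb I(Y\in B)\mid Z=z]$. Apply (3) to the centered functions

$$g=\mathbb I(Y\in B)\left\{\frac{\mathbb I(Z=z)}{p(z)}-\frac{\mathbb I(Z=z')}{p(z')}\right\}.$$

This shows that the density is a function $D(y)$ free of $z$. By (3) again, $\int yD(y)\,dy=R_*^2$.

For small $|t|$, define a new model by keeping $p(z)$ and $p(\alpha)$ and setting

$$f'_x(m)\,\kappa'_x(w\mid m)=f_x(m)\,\kappa_x(w\mid m)-t\,v_x(m)\,p(w\mid x),$$

$$p(\alpha)\,p'(y\mid\alpha,m)=p(\alpha)\,p(y\mid\alpha,m)+t\,\widetilde D(\alpha,y).$$

Both have the correct total mass. Since $\bar u$ is bounded, $|v_x|$ is at most a constant multiple of $f_x$. Likewise $|D(a,y\mid z)|\le\|\bar u\|_\infty\, p(y)/p(z)$, so $|\widetilde D|$ is at most a constant multiple of $p(y)$. The interior condition then makes both right-hand sides nonnegative for small $|t|$, with $f'_x>0$. By Lemma 2, $Q'=Q+tD$.

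The observed distribution is unchanged, because

$$\int (Q+tD)\,\{f_x\kappa_x-t\,v_x\,p(w\mid x)\}\,dm=\int Q f_x\kappa_x\,dm+tD\,p(w\mid x)-tD\,p(w\mid x).$$

Here the $t^2$ term vanishes since $\int v_x=0$. The new model satisfies (A3) with $h'=h+tu$. Indeed, $\mathbb E[h'\mid X]=1$, and so

$$\int h'(x,w)\,f'_x(m)\kappa'_x(w\mid m)\,dw=f_{x_0}(m)+t\,v_x(m)-t\,v_x(m)=f'_{x_0}(m).$$

Finally, $q'(y\mid m)=q(y\mid m)+tD(y)$ and $f'_{x_0}=f_{x_0}$. Hence $\psi'=\psi+tR_*^2$. ∎

### Theorem 2

**Coordinates.** It suffices to consider strictly positive parameters. Write $Q_{za}(m)$ and $q(m)$ for the vectors in $\mathbb R^\ell$ indexed by outcome levels, and $\mathbf y$ for the vector of outcome values. Let $\mathcal E\subset\mathbb R^\ell$ be the space of vectors with zero sum. Let $a_0$ be the treatment level in $x_0$. Let $z_0$ be its anchor level if $X=(Z,A)$, and any anchor level otherwise.

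Fix $p(\alpha)$. Let $\mathcal Q$ be the affine space of arrays $Q$ that sum over $y$ to $\pi$ and satisfy the Verma constraint. The vectors $q(m)$ and $Q_{za}(m)$, $a\ne a_0$, are free coordinates on $\mathcal Q$, each ranging over a translate of $\mathcal E$. By Lemma 2, applied at each $m$, the affine map from $p(y\mid\alpha,m)$ to $\mathcal Q$ is surjective. Hence null sets of $\mathcal Q$ pull back to null sets of parameters. Also, every point of $\mathcal Q$ close to the kernel of a positive model comes from a positive model.

For vectors $\xi_x\in\mathbb R^k$, one for each cell, define

$$\begin{aligned}V_z(\xi)&=\sum_{a,m}\xi_{x(z,a)}(m)\,Q_{za}(m)\\&=\sum_m\xi_{x(z,a_0)}(m)\,q(m)+\sum_{a\ne a_0}\sum_m\{\xi_{x(z,a)}-\xi_{x(z,a_0)}\}(m)\,Q_{za}(m).\end{aligned}\tag{6}$$

We will use a standard dimension count. The union of a smooth family of affine subspaces of codimension $N$, indexed by a manifold of dimension less than $N$, is null. This is because it is the smooth image of a manifold of smaller dimension than the ambient space.

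**(a)** The rows of each $\kappa_x$ are independent. So as $u$ ranges over $\mathcal H$, the vectors $v_x=f_x\bar u$ range over all zero-sum vectors with $v_{x_0}=0$. The function $u$ is orthogonal to all centered $g$ exactly when $V_z(v)$ is free of $z$. In that case $\mathbb E[uY]=\langle\mathbf y,V_{z_0}(v)\rangle$.

The perturbation in Theorem 1(b) preserves the rank of $\kappa_x$ for small $t$. So $\psi$ fails to be identified exactly when some such $v$ has $V_z(v)$ free of $z$ and $\langle\mathbf y,V_{z_0}(v)\rangle\ne0$.

Put $n=(d-1)(k-1)$. By (6), $V_z(v)=G\,v_{x(z,a_0)}+B_z\eta_z$, where $\eta_z\in\mathbb R^n$ collects the differences $v_{x(z,a)}-v_{x(z,a_0)}$. The linear maps $G:\mathbb R^{k-1}\to\mathcal E$ and $B_z:\mathbb R^n\to\mathcal E$ have columns $q(m)-q(1)$ and $Q_{za}(m)-Q_{za}(1)$. They are therefore jointly generic.

*Suppose $X=A$.* Then $v_{a_0}=0$ and all the $\eta_z$ equal one vector $\eta$. The map

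$$\eta\mapsto\Big(\big((B_z-B_{z_0})\eta\big)_{z\ne z_0},\ \langle\mathbf y,B_{z_0}\eta\rangle\Big)$$

is a generic $(N+1)\times n$ matrix. Its last row vanishes on the kernel of the first $N$ rows exactly when $N\ge n=(|X|-1)(k-1)$.

*Suppose $X=(Z,A)$.* The possible common values of $V_z(v)$ form the subspace

$$\mathcal D=\operatorname{im}B_{z_0}\cap\bigcap_{z\ne z_0}(\operatorname{im}G+\operatorname{im}B_z).$$

If $\ell-1\le d(k-1)$, each sum in the intersection is all of $\mathcal E$, so $\mathcal D\ne0$. In this case $N<(Ld-1)(k-1)$ as well.

Otherwise $\operatorname{im}B_{z_0}$ meets $\operatorname{im}G$ trivially. Then $\mathcal D$ is isomorphic to the intersection of $L$ generic $n$-dimensional subspaces of $\mathcal E/\operatorname{im}G$, a space of dimension $\ell-k$. Thus

$$\dim\mathcal D=\max\{0,\ Ln-(L-1)(\ell-k)\}=\max\{0,\ (Ld-1)(k-1)-N\}.$$

In both cases, $\mathcal D=0$ exactly when $N\ge(|X|-1)(k-1)$.

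It remains to see that a nonzero $\mathcal D$ is generically not orthogonal to $\mathbf y$. Composing $G$ and all the $B_z$ with an invertible map of $\mathcal E$ moves $\mathcal D$ by that map. Almost no such map sends a given nonzero subspace into the hyperplane $\mathcal E\cap\mathbf y^\perp$. The claim follows from Fubini's theorem.

**(b)** Fix $a_1\ne a_0$. We take $f$ generic, so that for each $z$ the ratios $f_{x(z,a_1)}(m)/f_{x(z,a_0)}(m)$ are distinct across $m$. For $s\in\mathbb R^k$ with $\langle s,f_x\rangle\ne0$ in all cells, put

$$\xi^s_x(m)=\frac{s_mf_x(m)}{\langle s,f_x\rangle}.$$

Call $s$ a *solution* if $V_z(\xi^s)$ is free of $z$. Coordinate vectors are solutions, by the Verma constraint.

*Identification when $N\ge k$.* Suppose $s$ has at least two nonzero entries. Then $\xi^s_{x(z,a_1)}\ne\xi^s_{x(z,a_0)}$ for every $z$. By (6), varying $Q_{za_1}$ moves $V_z(\xi^s)$ in any direction of $\mathcal E$ and leaves the other $V_{z'}$ fixed. So the kernels for which $s$ is a solution form an affine subspace of $\mathcal Q$ of codimension $N$. Up to scale, $s$ has $k-1<N$ degrees of freedom. Hence, for generic $Q$, the only solutions are multiples of coordinate vectors.

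It follows that the $k$ arrays $\big(f_{x(z,a)}(m)Q_{za}(m)\big)_{z,a}$ are linearly independent. Otherwise, adding a small multiple of a linear relation among them to a suitable coordinate vector would give a solution with two nonzero entries.

Now take another model in the class with the same observed distribution, and mark its components with primes. For each level $m'$, choose $\rho(w)$ with $\sum_w\kappa'(w\mid j)\rho(w)=\mathbb I(j=m')$ for all $j$. Put $s_m=\sum_w\kappa(w\mid m)\rho(w)$. Computing $\mathbb E[\rho(W)\,\mathbb I(A=a,Y=y)\mid Z=z]$ in both models gives

$$f'_x(m')\,Q'_{za}(m')=\sum_ms_mf_x(m)\,Q_{za}(m),\qquad f'_x(m')=\langle s,f_x\rangle>0 .$$

The Verma constraint for $Q'$ says that $s$ is a solution. So $s$ is $c_{m'}$ times the coordinate vector of some level $\sigma(m')$. This gives $Q'(m')=Q(\sigma(m'))$ and $f'_x(m')=c_{m'}f_x(\sigma(m'))$.

The two models have the same distribution of $(Z,A,Y)$. By the linear independence above, $\sum_{m':\sigma(m')=m}c_{m'}=1$ for every $m$. Therefore $\psi'=\psi$.

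*Identification when $N=k-1$ and $|X|=2$.* This follows from part (a), whose generic condition involves only $Q$.

*A family of competing models.* Let $s=(1,c_2,\dots,c_k)$ with $c$ small. Define

$$f'_x(1)=\langle s,f_x\rangle,\qquad Q'_{za}(1)=\sum_m\xi^s_x(m)\,Q_{za}(m),\qquad\kappa'(\cdot\mid1)=\kappa(\cdot\mid1),$$

and, for $m\ge2$,

$$f'_x(m)=(1-c_m)f_x(m),\qquad Q'_{za}(m)=Q_{za}(m),\qquad \kappa'(\cdot\mid m)=\frac{\kappa(\cdot\mid m)-c_m\,\kappa(\cdot\mid1)}{1-c_m}.$$

Direct substitution shows that $\sum_mQ'f'\kappa'=\sum_mQf\kappa$, so the observed distribution is unchanged. For small $c$, the matrix $\kappa'$ is positive and has independent rows. Put

$$H_z(c)=V_z(\xi^s)-\sum_m\xi^s_{x_0}(m)\,q(m)\in\mathcal E,\qquad \Gamma(c)=\big(H_z(c)-H_{z_0}(c)\big)_{z\ne z_0}\in\mathbb R^N .$$

The array $Q'$ satisfies the Verma constraint exactly when $\Gamma(c)=0$. In that case

$$\psi'-\psi=\langle s,f_{x_0}\rangle\,\langle\mathbf y,H_{z_0}(c)\rangle.\tag{7}$$

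Both $H$ and $\Gamma$ are linear in the differences $Q(m)-Q(1)$.

We record one property of their derivatives. Suppose $c$ is small and $c_m=0$. Then the coordinate $Q_{za_1}(m)$ enters $\partial H_z/\partial c_m$ with coefficient

$$\frac{f_{x(z,a_1)}(m)}{\langle s,f_{x(z,a_1)}\rangle}-\frac{f_{x(z,a_0)}(m)}{\langle s,f_{x(z,a_0)}\rangle}\ne0 .$$

It enters neither $H(c)$ nor any other first derivative. So *the Jacobian columns of $H$ indexed by the $m$ with $c_m=0$ can be prescribed freely by the choice of $Q$*.

*Non-identification when $N\le k-2$.* At $c=0$ all columns are free. So for generic $Q$, the map $c\mapsto(\Gamma(c),\langle\mathbf y,H_{z_0}(c)\rangle)$ from $\mathbb R^{k-1}$ to $\mathbb R^{N+1}$ is a submersion at $0$, where it vanishes. Hence there are arbitrarily small $c$ with $\Gamma(c)=0$ and $\langle\mathbf y,H_{z_0}(c)\rangle\ne0$. The corresponding $Q'$ comes from a positive model, and $\psi'\ne\psi$ by (7).

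*Non-identification when $N=k-1$ and $|X|\ge3$.* Here $L\ge2$. We exhibit an open set of parameters on which $\psi$ is not identified.

Choose levels $a(z)\ne a_0$ such that the pairs of cells $\big(x(z,a(z)),\,x(z,a_0)\big)$ are not the same for all $z$. This is possible because $|X|\ge3$. Let $\lambda_z$ and $\mu_z$ be the values of $f_x(2)/f_x(1)$ in these two cells. Choose $f$ generic, so that $\lambda_z\ne\mu_z$ and the sums $\lambda_z+\mu_z$ are not all equal. Along $c=(t,0,\dots,0)$, the difference between the values of $\xi^s_x(2)$ in the two cells is

$$\chi_z(t)=\frac{t(\lambda_z-\mu_z)}{(1+t\lambda_z)(1+t\mu_z)} .$$

For small $t_0>0$, the logarithmic derivatives of the $\chi_z$ at $t_0$ are not all equal. Fix such a $t_0$, and put $c^0=(t_0,0,\dots,0)$.

Pick $e\in\mathcal E$ with $\langle\mathbf y,e\rangle\ne0$. Set $Q_{z,a(z)}(2)-Q_{z,a(z)}(1)=e/\chi_z(t_0)$, and let all other free coordinates agree at $m=1$ and $m=2$. By (6),

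$$H_z(t,0,\dots,0)=e\,\chi_z(t)/\chi_z(t_0).$$

So at $c^0$ we have $\Gamma=0$, $\partial\Gamma/\partial c_2\ne0$ and $\langle\mathbf y,H_{z_0}\rangle\ne0$. Choose the free columns $m\ge3$ to make the $N\times N$ Jacobian of $\Gamma$ at $c^0$ invertible.

These properties survive multiplying all the differences $Q(m)-Q(1)$ by a small constant. Do so, and take $Q_{za}(1)$ uniform in $y$. Then $Q$ and $Q'$ are both close to the kernel of a model with an independent uniform outcome, so both come from positive models. By the implicit function theorem, a zero of $\Gamma$ near $c^0$ persists for all nearby parameter values. At that zero the difference (7) is still nonzero. ∎

### Proposition 1

Statement (i) is (5).

For (ii), $\bar h-h$ lies in $\mathcal H$ and is orthogonal to every $\Pi g$ with $g$ centered. Since $R_*=0$, it is also orthogonal to $\Pi Y$. So $\mathbb E[\bar hY]=\mathbb E[hY]=\psi$.

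For (iii), (5) gives $\mathbb E[h(Y-\bar g)]=\psi$. The left-hand side therefore equals $\mathbb E[(\bar h-h)(Y-\bar g)]$. Since $\bar h-h\in\mathcal H$ and $\Pi(Y-g)=0$, we have $\mathbb E[(\bar h-h)(Y-g)]=0$. Subtracting gives the claim.

For (iv), the added edge gives $Q_{za}(m)=\sum_{\alpha:\alpha(z)=a}p(\alpha)\,p(\cdot\mid\alpha,a,m)$. For fixed $a$, the $L$ functions $\alpha\mapsto\mathbb I(\alpha(z)=a)$ are linearly independent. So the outcome parameters map affinely onto the space of all arrays $Q$ that sum over $y$ to $\pi$.

A solution $\bar h$ of (2) yields vectors $\xi_x(m)=f_x(m)\,\mathbb E[\bar h\mid x,m]$. They sum to one, satisfy $\xi_{x_0}=f_{x_0}$, and make the first expression in (6) free of $z$. For each such $\xi$, this confines $Q$ to an affine subspace of codimension $N$. The vectors $\xi$ have $(|X|-1)(k-1)<N$ degrees of freedom, so the dimension count applies. ∎

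### Corollary 1.1

Let $a$ be the arm other than $x_0$, and put $v=f_a\bar u_*$, which is integrable. We have $Q(a,y\mid 1,m)-Q(a,y\mid 0,m)=\pm\Delta(y\mid m)$. By (3) and (4), applied to the centered functions $S\,\mathbb I(Y\in B)$, we get $\int\Delta(y\mid m)v(m)\,dm=0$ for almost all $y$. Hence $\bar u_*=0$, and $R_*^2=\mathbb E[\bar u_*Y]=0$. Theorem 1(a) now applies. ∎

### Corollary 1.2

Since $M$ is binary and $W$ is independent of $(Z,Y)$ given $(A,M)$, every square-integrable $r(Z,Y)$ satisfies

$$\operatorname{Cov}(r,W\mid A=a)=\big\{\mathbb E[r\mid a,M=1]-\mathbb E[r\mid a,M=0]\big\}\operatorname{Cov}(M,W\mid A=a).\tag{8}$$

Taking $r=SY$ shows that $\operatorname{Cov}(M,W\mid A=a)\ne0$. So $\mathbb E[W\mid a,M]$ takes two distinct values, and (A3) holds with $h$ affine in $W$.

Let $\gamma_a=\operatorname{Cov}(Y,W\mid A=a)/\operatorname{Cov}(SY,W\mid A=a)$. Take $x_0=1-a$ and the centered function $g=\gamma_aSY$. Then $\operatorname{Cov}(Y-g,W\mid A=a)=0$. By (8), $\mathbb E[Y-g\mid A=a,M]$ is constant, and hence so is $\mathbb E[Y-g\mid A=a,W]$. Thus $R(g)=0$, and Theorem 1(a) gives

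$$\mathbb E[Y\mid\mathrm{do}(1-a)]=\mathbb E[Y]-\gamma_a\,\mathbb E[SY].$$

Subtracting the case $a=1$ from the case $a=0$ proves the formula. ∎
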